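# Feasibility-based bounds tightening with nonlinear constraints: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility Based Bounds Tightening (FBBT) may need infinitely many iterations to reach its limit. For linear constraints, the limit is known to solve a linear program. We consider bounded rational ranges and linear constraints together with constraints from any fixed finite set of closed semialgebraic relations defined over $\mathbb Q$, and we classify all such sets. If every relation is *stagewise concave*, we compute a box that contains the limit and lies within the greatest box that is fixed up to a tolerance $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. If the relations are also semilinear, we compute the limit exactly in polynomial time. This class includes convex constraints, binary and semicontinuous variables, rectifiers, complementarity constraints and some smooth nonconvex constraints. If any relation is not stagewise concave, both tasks are NP-hard. For example, a single constraint $y=x^2$ added to a linear system suffices for hardness.

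**Keywords:** global optimization, MINLP, range reduction, constraint programming, fixed points, computational complexity.

## 1 Introduction

This paper concerns range reduction for Mixed-Integer Nonlinear Programs (MINLP) of the form

$$\min\{x_n \mid x\in X^0,\ x\in C_i \text{ for all } i\le m\}, \tag{1}$$

where $X^0\subseteq\mathbb R^n$ is a bounded box and the $C_i$ are closed sets. Spatial Branch-and-Bound solvers shrink the box at each node by Feasibility Based Bounds Tightening (FBBT). Each constraint in turn removes the parts of the ranges that it alone can exclude, and the process is repeated. The boxes decrease to a limit $X^*$. Convergence may be infinite, and stopping at a tolerance $\varepsilon$ may take a number of iterations proportional to $1/\varepsilon$.

The technique comes from constraint propagation [1]. Belotti, Cafieri, Lee and Liberti [2, 3] proved that for linear constraints $X^*$ is the solution of a Linear Program (LP), and so is computable in polynomial time. Bordeaux, Katsirelos, Narodytska and Vardi [4] independently reduced its nonemptiness to an LP. They also proved that this question becomes NP-complete when bounds are rounded to integers. Nonlinear constraints are dropped or linearly relaxed in [2], which changes the limit. Later accounts [5, 6] record the same position. We know of no earlier classification of the nonlinear constraints for which the limit itself is tractable.

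Our main result is such a classification. Fix a finite set $\Gamma$ of closed semialgebraic relations defined over $\mathbb Q$, and let each $C_i$ be a rational linear inequality or an application of a relation in $\Gamma$. Let $X^*(\varepsilon)$ be the greatest box that neither $X^0$ nor any single constraint shrinks by more than $\varepsilon$. We call a relation *stagewise concave* if its propagator is concave along increasing segments, apart from finitely many changes of regime that a shrinking box can never undo (Defn. 2.1). We prove the following.

1. If all relations in $\Gamma$ are stagewise concave, a box $X$ with $X^*\subseteq X\subseteq X^*(\varepsilon)$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ (Thm. 3.4).
2. If they are also semilinear, $X^*$ can be computed exactly in polynomial time (Thm. 3.5).
3. If some relation in $\Gamma$ is not stagewise concave, it is NP-hard to distinguish feasible instances from those with $X^*(\varepsilon)=\emptyset$, where $\varepsilon$ is given in binary (Thm. 5.3).

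The polynomial-time result of [2] is the case $\Gamma=\emptyset$ of the second statement. By the third, no further relation of this kind can be admitted unless P = NP. The first statement controls the tolerance, not the distance from $X$ to $X^*$. The algorithm uses the ellipsoid method, and we make no claim about its practical speed.

The boundary differs from the one for satisfiability [7], where the relation $\{0,1\}$ is already hard. Monotone operators that are concave along increasing segments were studied by Gawlitza and Seidl [8], whose algorithm for least fixed points has an exponential bound on its number of steps. The comparison along a positive ray in Lemma 3.2 is of the kind they use. Our iteration is related to Newton's method for monotone polynomial systems [9] and to its LP-based extension [10]. Its analysis follows the pattern of Radzik's one-dimensional argument [11].

On the hardness side, NP-hardness of greatest fixed points of arbitrary polynomial-time monotone functions of one variable is shown in [12]. Pardalos and Vavasis [13] showed that one nonconvex square makes quadratic programming hard, and Taylor rescaling of curved constraints is used in [14]. Our reduction has the additional task of passing all information through monotone bound updates.

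Sect. 2 defines the FBBT operator and stagewise concavity. Sect. 3 gives the algorithms. Sect. 4 shows that every other relation contains one of two local obstructions, and Sect. 5 derives hardness from each.

## 2 The FBBT algorithm

Vector inequalities are componentwise, and $a<b$ means strict inequality in every component. An *upset* is a set that contains every vector above each of its elements. Semialgebraic and semilinear sets are defined over $\mathbb Q$ unless stated otherwise.

We use the following standard facts [15–17].

- A semialgebraic function is analytic outside a semialgebraic set of lower dimension.
- For a nonempty semialgebraic set $A$, the set $\bar A\setminus A$ has lower dimension than $A$.
- A semialgebraic function that is $o(r)$ as $r\downarrow0$ is $O(r^{1+\kappa})$ for some $\kappa>0$.
- Real closed fields have definable choice.
- A fixed first-order formula over the reals with rational parameters can be decided in polynomial time. When it has solutions, one can find an algebraic solution of bounded degree and polynomial bit size.

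### 2.1 Fixed boxes

An instance consists of a nonempty bounded rational box $X^0$ and constraints $C_1,\dots,C_m$, with $m\ge1$. Each constraint is either a rational linear inequality in any number of variables, or a nonempty relation $R\in\Gamma$ applied to distinct variables. Equations count as two inequalities. Compound expressions are written with auxiliary variables, so $\Gamma$ plays the role of the operator set in [2].

Let $\operatorname{hull}(A)$ be the smallest box containing $A$. The FBBT iterates

$$\mathcal F(X)=X^0\cap\bigcap_{i\le m}\operatorname{hull}(X\cap C_i),$$

starting from $X^0$. For linear constraints, its limit gives the variable ranges computed in [2].

For $t\ge0$, a nonempty box $X$ is *$t$-fixed* if it meets every $C_i$ and

$$X\subseteq X^0+[-t,t]^n,\qquad X\subseteq \operatorname{hull}(X\cap C_i)+[-t,t]^n\quad(i\le m).$$

These conditions are preserved by limits and by hulls of unions. Hence there is a greatest $t$-fixed box $X^*(t)$, which we take to be empty if there is no $t$-fixed box. By compactness, $X^*(t)$ decreases to $X^*(0)$ as $t\downarrow0$, and $X^*(0)$ is the FBBT limit $X^*$.

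### 2.2 Propagators and stages

We encode the box $[x^L,x^U]$ by $u=(x^U,-x^L)$ and write $\hat x=(x,-x)$. Then $x$ lies in the box exactly when $\hat x\le u$. For closed $R\subseteq\mathbb R^k$, define

$$D_R=\{u\in\mathbb R^{2k}\mid \hat x\le u\text{ for some }x\in R\},\qquad P_R(u)_j=\max\{\hat x_j\mid x\in R,\ \hat x\le u\}.$$

The set $D_R$ is a closed upset. The *propagator* $P_R$ is monotone and upper semicontinuous on $D_R$, and therefore continuous from above. Both are semialgebraic when $R$ is.

**Definition 2.1.** The relation $R$ is *stagewise concave* if there is a finite family $\mathcal U_R$ of closed semialgebraic upsets, including $D_R$, with the following property. Whenever $a\le b$ are points of $D_R$ that belong to the same members of $\mathcal U_R$, every component of $P_R$ is concave on the segment from $a$ to $b$.

**Proposition 2.2.** *The following relations are stagewise concave:*

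1. *closed convex semialgebraic sets;*
2. *closed semialgebraic subsets of $\mathbb R$, such as $\{0,1\}$ and $\{0\}\cup[1,2]$;*
3. *the rectifier $y=\max(x,0)$ and the complementarity constraint $x,y\ge0,\ xy=0$;*
4. *for small rational $r>0$, the nonconvex set $\{x\in[-r,r]^4\mid \sum_i x_i+Q(x)\le0\}$, where $Q(x)=\|x\|_2^2-\frac13(x_1+x_2-x_3-x_4)^2$.*

*Proof.* (1) Take convex combinations of the points attaining $P_R(a)_j$ and $P_R(b)_j$.

(2) Use the upsets $\{u_j\ge\pm c\}$, where $c$ ranges over the boundary points of $R$. On each stage, $P_R(u)_j$ is constant or equals $u_j$.

(3) For the rectifier use $\{x^U\ge0\}$ and $\{y^L\le0\}$. For complementarity use $\{x^L\le0\}$ and $\{y^L\le0\}$. If either condition fails, the box meets only one convex branch, and (1) applies. If both hold, the rectifier gives both upper bounds as $\min(x^U,y^U)$ and the lower bounds as $x^L$ and $\max(x^L,0)$. Complementarity gives $[0,x^U]\times[0,y^U]$.

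(4) The set is nonconvex because $Q(1,1,-1,-1)<0$. Put $g=\sum_i x_i+Q$. For small $r$ we have $\nabla g>0$ on the cube. The new lower bounds are $l_i=\max(x_i^L,-r)$, which are affine on the stages given by $\{x_i^L\le-r\}$. The new upper bound of $x_j$ is $\min(x_j^U,r,\psi_j)$, where $\psi_j$ solves $g=0$ near the origin with the other variables at $l$.

Along an increasing segment, $\psi_j''=-2Q(v)/\partial_jg$. Here $v$ is tangent to $\{g=0\}$, with $v_j\ge0$ and all other entries nonpositive. At the origin, up to symmetry and scaling, $v=(1,-a,-b,-c)$ with $a,b,c\ge0$ and $a+b+c=1$. Thus $Q(v)\ge1+a^2-\frac56(1-a)^2\ge\frac16$. Positivity persists for small $r$ by compactness. □

### 2.3 Rules

Let $D\subseteq\mathbb R^{2n}$ be the closed upset encoding the nonempty boxes that meet every $C_i$. Let $u^0$ encode $X^0$. We attach to the instance a list of *rules* $(j,f)$ of three kinds.

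- The constants $f=u^0_j$.
- For each linear inequality and each of its variables, the bound obtained by putting the other variables at their most favourable endpoints. This is an affine function of $u$ with nonnegative coefficients.
- For each application of a relation $R$, the components of $P_R$, as functions of the relevant coordinates of $u$.

A vector $u$ is $t$-fixed exactly when $u\in D$ and $u_j\le f(u)+t$ for every rule $(j,f)$.

## 3 FBBT in the stagewise concave case

In this section all relations of $\Gamma$ are stagewise concave. Define the *stage* $\ell(u)$ to be $0$ outside $D$. On $D$, let it be one plus the number of pairs (constraint, member of its family $\mathcal U_R$) for which the member contains the relevant part of $u$.

The function $\ell$ is monotone and bounded by some $S=O(m)$. If $a\le b$ and $\ell(a)=\ell(b)>0$, then every rule is concave between $a$ and $b$. Since the upsets are closed, a sufficiently small increase of $u\in D$ does not change its stage.

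Let $W\ge2$ be a power of two with $X^0\subseteq[-W+1,W-1]^n$. Decreasing $\varepsilon$ if necessary, assume that $\varepsilon\le1$ is a power of two. We also use a power of two $\delta\le\varepsilon/16$, to be fixed later. Scalars added to or compared with vectors act on every component. Note that $u\in D$ and $u\le W$ imply $u\ge-W$.

### 3.1 A convex relaxation

Let $b\in D$, and let $(j,f)$ be a rule coming from $R\in\Gamma$. A *cut at $b$* is an inequality $z_j\le c+\alpha\cdot z$ with the following properties:

- $\alpha\ge0$ is supported on the arguments of $f$;
- in the space of those arguments, $f(v)\le c+\alpha\cdot v$ for every $v\le b$ that belongs to the same members of $\mathcal U_R$ as $b$.

Constant and affine rules are their own cuts. Define

$$Z(b)=\{z\le b+\delta\mid z_j\le c+\alpha\cdot z+\varepsilon/2\text{ for every cut at }b\}.$$

This set is closed, convex and closed under componentwise maximum. Although the $t$-fixed points need not form a convex set, they can be interpolated with points of $Z(b)$.

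**Lemma 3.1.** *Let $b\in D$ and $z\in Z(b)$. Let $y\ge z$ be $t$-fixed with $\ell(y)=\ell(b)$. If $0<s<1$ and $y_s=(1-s)y+sz\ge b$, then $y_s$ is $((1-s)t+s\varepsilon/2)$-fixed.*

*Proof.* We have $y_s\in D$, and the claim is clear for affine rules. For another rule $(j,f)$, choose a small vector $e>0$ such that $f$ is differentiable at $p=y_s+e$. Put $y'=y+e/(1-s)$. Then $p=(1-s)y'+sz$ and $b\le p\le y'$. For small $e$, the points $b,p,y'$ have the same stage.

By concavity along increasing segments, the tangent $c+\alpha\cdot v$ to $f$ at $p$ is a cut at $b$, and it also bounds $f(y')$ from above. Therefore

$$f(p)=(1-s)(c+\alpha\cdot y')+s(c+\alpha\cdot z)\ge(1-s)(y_j-t)+s(z_j-\varepsilon/2).$$

Let $e\to0$ and use continuity from above. □

### 3.2 One round

Call $b'\le b$ *safe* for $b$ if every $(\varepsilon/4)$-fixed $u\le b$ satisfies $u\le b'$.

**Lemma 3.2.** *Given a rational $b\in D$ with $b\le W$, one can compute in polynomial time a rational safe $b'$ such that either $\ell(b')<\ell(b)$, or $b'\le z+\delta$ for some $z\in Z(b)$ with $z\ge-W$.*

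*Proof.* We first describe a test. Given a rational vector $a$, it returns either a point $z\in Z(b)$ with $z\ge a$, or a safe $b'$ such that $\ell(b')<\ell(b)$ or $b'\not\ge a$.

*Separation.* For a rule from $\Gamma$, the existence of a cut violated by more than $\varepsilon/2$ at a rational point is a first-order question of fixed size. We can decide it and find an algebraic witness $(c,\alpha)$. The excess violation is a positive algebraic number of bounded degree and polynomial size, so it is at least $2^{-\mathrm{poly}}$. The points $v$ in the definition of a cut have coordinates in $[-W,W]$. Rounding $\alpha$ upwards and increasing $c$ slightly therefore gives a rational cut, of polynomial size, that is still violated by more than $\varepsilon/2$.

Apply the ellipsoid method [18, Thm. 3.2.1] to $Z(b)\cap\{z\ge a\}$. In polynomial time it finds either a point of this set, or polynomially many cuts which, with slack $\varepsilon/2$ and the bounds $a\le z\le b+\delta$, define a polytope of volume less than $\delta^{2n}$. In the second case the system

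$$a\le z\le b,\qquad z_j\le c+\alpha\cdot z+\varepsilon/4\quad\text{for the cuts found} \tag{2}$$

is infeasible. Otherwise that polytope would contain a cube $z+[0,\delta]^{2n}$.

*Aggregation.* Compute Farkas multipliers for (2). Add a small common amount to the multipliers of all the bounds $z_j\le b_j$ and $z_j\ge a_j$, so that they become positive. For each $j$, take the weighted average of the upper inequalities with left-hand side $z_j$. This gives a system $z\le\bar c+Mz$ with $M\ge0$, and vectors $\pi,\mu>0$ such that

$$\pi^\top(I-M)=\mu^\top,\qquad \pi\cdot\bar c<\mu\cdot a.$$

In particular, $M$ has spectral radius less than one. By monotonicity of the rules and the definition of a cut,

$$u\le\bar c+Mv\quad\text{whenever $u$ is $(\varepsilon/4)$-fixed, }u\le v\le b\text{ and }\ell(v)=\ell(b). \tag{3}$$

*Descent.* Put

$$w=(I-M)^{-1}\bar c,\qquad d=(I-M)^{-1}\mathbf 1\ge\mathbf1,\qquad \kappa=1/\max_jd_j,\qquad v(s)=\min(b,w+sd).$$

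We claim that if $s\ge0$ and $\ell(v(s))=\ell(b)$, then $v((1-\kappa)s)$ is safe. Let $u\le b$ be $(\varepsilon/4)$-fixed, and let $s'$ be the least number at least $s$ with $u\le v(s')$. By (3),

$$u\le w+s'(d-\mathbf1)\le w+(1-\kappa)s'd.$$

Minimality forces $s'=s$, which proves the claim.

Since $\mu\cdot w=\pi\cdot\bar c<\mu\cdot a$, we can choose $s_1>0$ of polynomial size with $v(s_1)\not\ge a$. If $\ell(v(s_1))=\ell(b)$, return $v(s_1)$. Otherwise bisect between $s_1$ and a value at which $v=b$. Stop with $s_1\le s^-<s^+$ such that

$$\ell(v(s^-))<\ell(v(s^+))=\ell(b),\qquad s^+-s^-\le\kappa s_1.$$

Then $(1-\kappa)s^+\le s^-$, so $v(s^-)$ is safe, and we return it. This completes the test.

*Using the test.* Stop whenever a test returns a vector of lower stage. Any other returned $b'$ lies in $D$, so $b'\ge-W$. In particular, unless we stop, the test with $a=-W\mathbf1$ returns a point of $Z(b)$.

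For each $j$, bisect on $a_j\in[-W,W+2]$, keeping the other entries of $a$ at $-W$. This yields $z^j\in Z(b)$ with $z^j\ge-W$, and a safe $b^j$ with $b^j_j\le z^j_j+\delta$. The vectors $z=\max_jz^j$ and $b'=\min_jb^j$ satisfy the lemma. □

### 3.3 Computing the limit

Given a number of rounds $K$, choose the power of two $\delta$ with $\varepsilon/(32K)<\delta\le\varepsilon/(16K)$.

**Algorithm 1**

1. Choose $b^0\in\delta\mathbb Z^{2n}$ with $u^0+3K\delta\le b^0\le u^0+4K\delta$.
2. For $k=0,\dots,K-1$:
   - if $b^k\notin D$, return $\emptyset$;
   - obtain $b'$ from Lemma 3.2 applied to $b^k$;
   - set $b^{k+1}=\delta\lfloor b'/\delta\rfloor-2\delta$.
3. Return the box encoded by $b^K$ if $b^K\in D$, and $\emptyset$ otherwise.

**Lemma 3.3.** *There is an absolute constant $C$ with the following property. If $b^{k_0},\dots,b^{k_1}$ have the same positive stage and $k_1-k_0\ge Cn\log(W/(\varepsilon\delta))$, then some $\varepsilon$-fixed vector lies above $b^{k_1}$.*

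*Proof.* Let $u(t)$ be the greatest $t$-fixed vector between $b^{k_1}$ and $b^{k_0}$, when one exists. It exists for $t=2W$ and equals $b^{k_0}$ there, because every rule has value at least $-W$ at $b^{k_0}$.

The function $u(t)$ is nondecreasing. It is also concave. Indeed, two of its values are comparable and have the same stage, so the rules are concave on the segment joining them.

Put $h=\varepsilon\delta/(2W)$. Let $t_k$ be the least multiple of $h$ such that $t_k\ge\varepsilon$ and $u(t_k)$ exists and is at least $b^k$. The sequence $t_k$ is nonincreasing and bounded by $2W$. Suppose that $t_{k_1}>\varepsilon$. We show that $k_1-k_0$ is then small.

Let $k_0\le k\le k_1-2$, and write $t=t_k$ and $y=u(t)$. The round starting at $b^{k+1}$ does not lower the stage. Hence there is $z\in Z(b^{k+1})$ with $z\ge-W$ and $b^{k+2}\le z-\delta$. Also $y\ge b^k\ge b^{k+1}+2\delta\ge z$.

Take $s=h/(t-\varepsilon/2)\le\delta/W$. Since $y-z\le2W$, we have $y_s\ge y-2\delta\ge b^{k+1}$. By Lemma 3.1, $y_s$ is $(t-h)$-fixed. So $u(t-h)$ exists and is at least $y_s$. The slope

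$$\sigma^k=\frac{u(t)-u(t-h)}h$$

therefore satisfies $0\le\sigma^k\le(y-z)/(t-\varepsilon/2)\le4W/\varepsilon$. Consequently

$$b^{k+2}\le u(t)-(t-\varepsilon/2)\sigma^k-\delta. \tag{4}$$

Now let $k\le k_1-4$ and $t'=t_{k+2}$. By the above, $u(t'-h)$ exists. Since $t'-h\ge\varepsilon$, minimality of $t'$ gives an index $j$ with $u_j(t'-h)<b_j^{k+2}$. Concavity gives

$$\sigma^{k+2}\ge\sigma^k,\qquad u(t)-u(t'-h)\le(t-t'+h)\sigma^{k+2}.$$

Combining this with (4), we obtain

$$(t-t'+h)\,\sigma_j^{k+2}>(t-\varepsilon/2)\,\sigma_j^k+\delta.$$

If $t-t'+h\le(t-\varepsilon/2)/2$, then $\sigma_j^{k+2}>2\sigma_j^k+\delta/W$. Thus $\sigma_j+\delta/W$ at least doubles, while no component decreases. Along $k=k_0,k_0+2,\dots$, this happens at most $2n\log_2(1+4W^2/(\varepsilon\delta))$ times.

Otherwise, since $h\le\varepsilon/8$, we have $t'-\varepsilon/2\le\frac34(t-\varepsilon/2)$. This happens at most $\log_{4/3}(4W/\varepsilon)$ times. The two bounds prove the lemma. □

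**Theorem 3.4.** *Let every relation in the fixed finite set $\Gamma$ be stagewise concave. For a suitable $K=O(mn\log(mnW/\varepsilon))$, Alg. 1 returns a possibly empty rational box $X$ with*

$$X^*\subseteq X\subseteq X^*(\varepsilon),$$

*in time polynomial in the instance size and $\log(1/\varepsilon)$.*

*Proof.* Suppose that $X^*$ is nonempty and is encoded by $u^*$. By monotonicity, $u^*+r$ is $r$-fixed for every $r\ge0$. Each $b'$ is safe, $b^{k+1}\ge b'-3\delta$, and $3K\delta\le\varepsilon/4$. Induction therefore gives $u^*+3(K-k)\delta\le b^k$. This proves the first inclusion.

If the output is nonempty, the decreasing sequence $b^0,\dots,b^K$ splits into at most $S$ runs of constant positive stage. Choose $K\ge S(1+Cn\log(32KW/\varepsilon^2))$, which is possible within the stated bound. Then Lemma 3.3 applies to some run, and gives the second inclusion.

Every vector passed to Lemma 3.2 lies in $\delta\mathbb Z^{2n}\cap[-W,W]^{2n}$. Hence bit sizes remain polynomial. □

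Exact binary output cannot be required in general. On $[0,1]^n$, the convex constraints $x_1\ge\frac12$ and $x_{i+1}\ge x_i^2$ give the lower bound $2^{-2^{n-1}}$ for $x_n$. This difficulty disappears for semilinear relations.

**Theorem 3.5.** *If every relation in the fixed finite set $\Gamma$ is semilinear and stagewise concave, then $X^*$ can be computed exactly in polynomial time.*

*Proof.* Each relation is a finite union of rational polyhedra. A vector $u$ is $t$-fixed exactly when $u\le u^0+t$ and, for all $i\le m$ and $j\le2n$, there is a witness $x\in C_i$ with $\hat x\le u$ and $u_j\le\hat x_j+t$.

Choose a polyhedron for each witness and impose $0\le t\le1$. This defines a polytope of polynomial description in $u$, $t$ and the witnesses. By Cramer's rule we can compute $\Delta=2^{\mathrm{poly}}$ bounding the denominators of the vertex coordinates of all these polytopes.

Take $\varepsilon<1/(4W\Delta^3)$. A point with $t\le\varepsilon$ is a convex combination of vertices, with total weight at most $\Delta\varepsilon<1$ on those having $t>0$. Thus $X^*(\varepsilon)\neq\emptyset$ implies $X^*\ne\emptyset$, and every $\varepsilon$-fixed $u$ satisfies $u\le u^*+2W\Delta\varepsilon$.

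Theorem 3.4 therefore decides emptiness and approximates $u^*$ with error less than $1/(2\Delta^2)$. Each $u_j^*$ is attained at a vertex, so its denominator is at most $\Delta$. Continued fractions recover it. □

## 4 Obstructions to stagewise concavity

We consider two properties of a component $f$ of $P_R$ at an interior point $p$ of $D_R$.

**(O1)** The function $f$ is $C^3$ near $p$, and $v^\top\nabla^2f(p)v>0$ for some $v\ge0$.

**(O2)** We have $f(p+h)=f(p)+\max(\alpha\cdot h,\beta\cdot h)+o(\|h\|)$, where $\alpha,\beta\ge0$ and $\alpha-\beta$ has entries of both signs.

We show that these are the only obstructions. The first step bounds how often an increasing path can cross a hypersurface with nonnegative normal. The use of rapidly growing homogeneous sequences is inspired by Bukh and Matoušek [19].

**Lemma 4.1.** *For a polynomial $g$ on $\mathbb R^d$, the chains $p^0<p^1<\cdots$ in*

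$$B_g=\{x\mid g(x)=0,\ \nabla g(x)\ge0,\ \nabla g(x)\ne0\}$$

*have bounded length.*

*Proof.* Suppose not. Ramsey's theorem and first-order compactness give a real closed field $\mathbb F\supseteq\mathbb R$ and an infinite chain in $B_g(\mathbb F)$ that is indiscernible over $\mathbb R$. This means that increasing tuples of the same length satisfy the same formulas with real parameters.

For $y>0$ in $\mathbb F$, let $[y]$ be its class modulo factors bounded above and below by positive reals. These classes form an ordered $\mathbb Q$-vector space, written additively, in which $[y]>0$ means that $y$ is infinite.

For $a<b<c$, the standard part $\rho_j$ of $(p_j^b-p_j^a)/(p_j^c-p_j^a)$ does not depend on $a,b,c$. Multiplying two such ratios gives $\rho_j^2=\rho_j$. Define

$$Y_j(x)=x_j-p_j^0,\ e_j=1\quad\text{if }\rho_j=0;\qquad Y_j(x)=p_j^3-x_j,\ e_j=-1\quad\text{if }\rho_j=1.$$

The positive vectors $y=Y(p^1)$ and $y'=Y(p^2)$ satisfy $e_j([y_j']-[y_j])>0$ for all $j$. They also satisfy the same formulas over the real closure $L$ of $\mathbb R(p^0,p^3)$.

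Renumber so that $[y_1],\dots,[y_r]$ is a maximal subfamily that is linearly independent modulo the classes of $L$. For every $j$ we can write

$$y_j=c_jw_j\prod_{i\le r}y_i^{a_{ji}},\qquad 0<c_j\in L,\quad a_{ji}\in\mathbb Q,\quad w_j\in[\tfrac12,2].$$

The same relations hold for $y'$, with other $w_j\in[\frac12,2]$. Hence the system

$$e_j\sum_{i\le r}a_{ji}\lambda_i>0\qquad(j\le d) \tag{5}$$

is solved by $\lambda_i=[y_i']-[y_i]$. By Gordan's theorem of the alternative, it also has a rational solution $\lambda$.

Definable choice gives an $L$-definable map $\omega$ into $[\frac12,2]^d$, whose domain contains $(y_1,\dots,y_r)$, such that the point $x(s)$ determined by

$$Y_j(x(s))=c_j\,\omega_j(s)\prod_{i\le r}s_i^{a_{ji}}$$

belongs to $B_g(\mathbb F)$.

Fix $i\le r$, and freeze $s_l=y_l$ for $l\ne i$. Let $L_i$ be the real closure of the field generated over $L$ by these frozen values. Its classes are spanned by those of $L$ and the $[y_l]$, so none equals $[y_i]$. An $L_i$-definable subset of $\mathbb F$ is a finite union of points and intervals with endpoints in $L_i\cup\{\pm\infty\}$. If it contains $y_i$, it therefore contains the whole class of $y_i$. In particular, $\omega$ is defined and differentiable in $s_i$ on this class.

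We claim that $s_i\partial_i\omega_j$ is infinitesimal at $y_i$. If it exceeded $1/N$ there for an integer $N>0$, it would do so on the whole class. Then $\omega_j$ would increase by more than $1/(2N)$ on each interval $[2^ly_i,2^{l+1}y_i]$, $l\in\mathbb N$, contradicting boundedness. Values below $-1/N$ are excluded in the same way.

At $s=(y_1,\dots,y_r)$, the vector $V=\sum_i\lambda_is_i\partial_ix$ consequently has components

$$V_j=e_jY_j(x(s))\Big(\sum_ia_{ji}\lambda_i+\text{an infinitesimal}\Big).$$

These are positive by (5). Differentiating $g(x(s))=0$ gives $\nabla g\cdot V=0$, which contradicts the definition of $B_g$. □

**Proposition 4.2.** *Let $R\subseteq\mathbb R^k$ be nonempty, closed and semialgebraic. If no component of $P_R$ satisfies (O1) or (O2) at any point, then $R$ is stagewise concave.*

*Proof.* Put $d=2k$. Choose a square-free rational polynomial $g$ whose zero set contains the boundary of $D_R$ and all points where $P_R$ is not analytic. The set $\{g=0,\nabla g=0\}$ has dimension at most $d-2$. The remaining zeros in $D_R$ belong either to $B=B_g\cup B_{-g}$ or to the set $\Sigma$ on which $\nabla g$ has entries of both signs.

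At a point of $\Sigma$, strictly positive directions enter both sides of the hypersurface. As $D_R$ is a closed upset whose boundary lies in $\{g=0\}$, the point is interior to $D_R$.

*Behaviour across $\Sigma$.* Fix a component $f$. Consider the limits of $f$ and of its partial derivatives from each side of $\Sigma$, allowing the value $+\infty$. Each one-sided cluster set is an interval. These intervals are fibres of the frontier of a semialgebraic graph, after compactifying the range, and this frontier has dimension at most $d-1$. Thus all the limits exist outside a closed semialgebraic set $E$ of dimension at most $d-2$. Enlarge $E$, keeping this dimension bound, so that the finiteness of each limit is locally constant on $\Sigma\setminus E$.

The limits are in fact finite. Through any $p\in\Sigma\setminus E$ there is a short arc in $\Sigma\setminus E$ with strictly positive velocity. Translate it slightly to either side. The increment of $f$ along the translate stays bounded, and all partial derivatives of $f$ are nonnegative. By Fatou's lemma, none of them can tend to infinity along the arc.

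Increasing lines cross $\Sigma$ at $p$ in both directions. Monotonicity therefore makes both one-sided limits of $f$ equal to $f(p)$. Thus, near $p$, the function $f$ is $C^1$ up to $\Sigma$ on each side.

Let $\alpha$ and $\beta$ be its gradients at $p$ from the sides $g>0$ and $g<0$. They agree on the tangent space, so $\alpha-\beta=c\nabla g(p)$. If $c>0$, then (O2) holds. Hence $c\le0$, and the derivative of $f$ cannot jump upwards along a line crossing $\Sigma$ transversally at $p$.

*Concavity.* Call a segment from $a'$ to $b'>a'$ *generic* if it avoids the singular zeros of $g$ and the sets $E$ of all components, and meets $\{g=0\}$ only transversally and away from its endpoints. Such segments are dense among increasing segments.

On a generic segment in $D_R$ that misses $B$, the function $f$ is continuous and piecewise analytic. Its second derivative is nonpositive because (O1) fails, and its derivative has no upward jumps. So it is concave there.

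*The stages.* Let $\lambda(u)$ be the greatest length of a strictly increasing chain in $B$ all of whose points are strictly below $u$. By Lemma 4.1, $\lambda$ is bounded. Let $\mathcal U_R$ consist of $D_R$ and the finitely many nonempty closed semialgebraic upsets

$$U_r=\{u\mid\lambda(u+s)\ge r\text{ for all }s>0\},\qquad r\ge1.$$

Suppose that $a\le b$ in $D_R$ belong to the same members. Choose generic segments with endpoints $a'>a$ and $b'>b$ converging to $a$ and $b$. Eventually $\lambda(a')=\lambda(b')$. Such a segment misses $B$, since an interior point in $B$ would extend a longest chain below $a'$. Thus $f$ is concave on these segments. Continuity from above gives concavity from $a$ to $b$. □

## 5 FBBT in the remaining cases

Let a component $f$ of $P_R$ satisfy (O1) or (O2). In the respective cases we use the *gate*

$$G(x)=x+\eta x^2,\qquad\qquad G(x,x')=\frac{x+x'}2+\theta\,\frac{|x-x'|}2.$$

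Here $\eta>0$ is a small rational parameter, and $\theta\in(0,1]$ is a rational constant depending on $f$. For arguments in $[-4,4]$ and $\eta\le1/8$, both gates are monotone and $2$-Lipschitz in the maximum norm.

**Lemma 5.1.** *In case (O1), let $\xi=C\eta^2$ for a suitable constant $C$. In case (O2), let $\xi>0$ be any small rational. In polynomial time one can find rationals $c_0$, $c_1>0$, $\varepsilon_0>0$ and a rational affine map $A$ with nonnegative linear part such that $A(x)+e\in D_R$ and*

$$|c_0+c_1f(A(x)+e)-G(x)|\le\xi$$

*whenever $\|x\|_\infty\le4$ and $\|e\|_\infty\le\varepsilon_0$.*

*Proof.* In case (O1), we may take $p$ and $v$ rational. The function $\phi(s)=f(p+sv)$ is nondecreasing and has $\phi''(0)>0$, so $\phi'(0)>0$. With $r=2\eta\phi'(0)/\phi''(0)$, Taylor's formula gives

$$\frac{f(p+rxv)-f(p)}{r\phi'(0)}=x+\eta x^2+O(\eta^2).$$

This estimate survives perturbations of order $\eta^3$ in the argument of $f$.

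Condition (O2) is first-order, so we may take $p,\alpha,\beta$ algebraic. The sign condition makes $\alpha$ and $\beta$ linearly independent, and gives an algebraic $v>0$ with $\alpha\cdot v=\beta\cdot v=1$. For small rational $\theta>0$ there is an algebraic $w$ with $-v\le w\le v$, $\alpha\cdot w=\theta$ and $\beta\cdot w=-\theta$. Put $h=(v+w)x/2+(v-w)x'/2$. Then

$$\frac{f(p+rh)-f(p)}r=G(x,x')+O(r^\kappa)$$

for some $0<\kappa\le1$, because the remainder in (O2) is semialgebraic. This estimate survives perturbations of order $r^2$. We can therefore take $\log(1/r)=O(\log(1/\xi))$.

In both cases the constants are fixed algebraic numbers. Rounding to polynomially many bits, while preserving nonnegativity, completes the proof. □

A *circuit* has one input $\tau\in[0,1]$. Each further node is a minimum of earlier nodes, an application of $G$, or an affine function of earlier nodes with nonnegative rational coefficients summing to at most $2$. All node values in the circuits below lie in $[-3,3]$.

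Let $T_0(\tau)=\tau$ and $T_{k+1}=\min(2T_k,2-2T_k)$. These tent functions oscillate, but they can be carried as small perturbations of $\tau$.

**Lemma 5.2.** *For each $N\ge1$ one can construct a circuit and a rational $\sigma>0$ such that, for $1\le k\le N$, both functions $\tau\pm\sigma T_k(\tau)$ are computed with error at most $\sigma/256$. The number of nodes is polynomial in $N$ and independent of $\eta$. In case (O1), $G$ is used once and $\sigma\ge\eta2^{-O(N)}$. In case (O2), $\sigma=(\theta/2)^N$.*

*Proof.* Consider case (O2) first. The function

$$G^-(x,x')=(1-\theta)\frac{x+x'}2+\theta\min(x,x')=\frac{x+x'}2-\theta\frac{|x-x'|}2$$

is available. Suppose that we have $\tau\pm\sigma_kT_k$, starting with $\sigma_0=1$. Apply $G$ and $G^-$ to the pair $\tau\pm\sigma_k(T_k-\frac12)$. The results are $\tau\pm\frac12\theta\sigma_k(1-T_{k+1})$. Adding constants gives the next pair, with $\sigma_{k+1}=\theta\sigma_k/2$. Convex combinations with $\tau$ reduce all amplitudes to $\sigma_N$.

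In case (O1), we use the identity

$$\tau-\tau^2=\sum_{i=1}^q4^{-i}T_i+4^{-q}(T_q-T_q^2), \tag{6}$$

familiar from Yarotsky's approximation of the square [20]. It follows by iterating the case $q=1$.

Put $q=N+8$ and $\gamma=2^{-q-N}$. Fix $k\le N$ and a sign. Let $a_i=4^{-i}$ for $i\ne k$, and let $a_k=4^{-k}\pm\gamma$. Define

$$H_i=2\cdot4^{-i}\quad(i\le k),\qquad H_i=2\cdot4^{-i}-2^{-q-i}\quad(k<i\le q+1).$$

Direct substitution gives

$$0\le2H_{i+1}\le\min(a_i,H_i-a_i)\qquad(1\le i\le q). \tag{7}$$

We construct, without using $G$, the nodes

$$E_i=\tau+\eta\sum_{l=1}^ia_lT_l,\qquad E_i^+=E_i+\eta H_{i+1}T_{i+1}.$$

Start with $E_0=\tau$ and $E_0^+=\min((1+\eta)\tau,(1-\eta)\tau+\eta)$. By (7), the three functions $E_i$ and $E_i\pm2\eta H_{i+1}T_i$ are convex combinations of $E_{i-1}$ and $E_{i-1}^+$. Then

$$E_i^+=\min\big(E_i+2\eta H_{i+1}T_i,\ E_i-2\eta H_{i+1}T_i+2\eta H_{i+1}\big).$$

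Put $\sigma=\eta\gamma/(2+\eta)$. By (6), the node $(E_q+G(\tau))/(2+\eta)$ equals $\tau\pm\sigma T_k$ with error at most $\sigma4^{-q-1}/\gamma=\sigma/1024$. The same node $G(\tau)$ serves for every $k$ and both signs. □

**Theorem 5.3.** *Suppose that $\Gamma$ contains a closed semialgebraic relation that is not stagewise concave. Given an instance and a rational $\varepsilon>0$ in binary, it is NP-hard to distinguish between the following cases:*

- *some point of $X^0$ satisfies all constraints;*
- *$X^*(\varepsilon)=\emptyset$.*

*Hence it is NP-hard both to decide whether $X^*$ is empty and to compute a box between $X^*$ and $X^*(\varepsilon)$. In case (O1), one nonlinear constraint suffices.*

*Proof.* By Prop. 4.2, a component $f=(P_R)_j$ satisfies (O1) or (O2). We reduce from 3SAT with $\nu$ variables, and take $N=4\nu+1$.

*Encoding the formula.* Represent the $i$-th variable by $T_{4i}(\tau)$ and its negation by $1-T_{4i}(\tau)$. Let $\Phi(\tau)$ be the minimum of the functions

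$$\tfrac18-T_{4i+1}\quad(i\le\nu),\qquad\qquad \tfrac13\big(\text{sum of the three literals}-\tfrac{15}{16}\big)\quad\text{for each clause}.$$

The map $T_4$ sends each of $[0,\frac1{16}]$ and $[\frac{15}{16},1]$ onto $[0,1]$. By taking successive preimages, any truth assignment can be represented within $\frac1{16}$ by a single $\tau$. A satisfying assignment thus gives $\Phi(\tau)\ge0$.

If the formula is unsatisfiable, then $\Phi\le-\frac18$ everywhere. Indeed, either some $T_{4i+1}$ exceeds $\frac14$, or every $T_{4i}$ is within $\frac18$ of a Boolean value. In the latter case some clause has literal sum at most $\frac38$.

In each function defining $\Phi$, the absolute coefficients of the $T_k$ sum to at most one. Convex combinations of $\tau$ and the nodes of Lemma 5.2, followed by constant shifts and a minimum, therefore give a circuit whose output is within $\sigma/256$ of $\tau+\sigma\Phi(\tau)$.

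Let $s$ be its number of nodes. Choose $\eta$ in case (O1), or $\xi$ in case (O2), so that

$$3^{s+1}\xi\le\sigma/256.$$

Polynomially many bits suffice. In case (O1), this is because $\xi=C\eta^2$ while $\sigma\ge\eta2^{-O(N)}$. Take the data of Lemma 5.1, and put $\varepsilon=\min(\varepsilon_0,\xi/(1+c_1))$.

*The instance.* Introduce $\tau\in[0,1]$, and a variable $x_v\in[-4,4]$ for every other node $v$. Impose the following constraints.

- At an affine node, $x_v$ is at most the corresponding affine expression.
- At a minimum node, $x_v$ is at most each argument.
- At a gate with argument variables $x$, introduce new variables $y$ with sufficiently large bounded ranges, and require
$$y\in R,\qquad \hat y\le A(x),\qquad x_v\le c_0+c_1\hat y_j.$$
- Finally, require $\tau\le x_{\mathrm{out}}+\sigma/16$.

*Satisfiable formulas.* Choose $\tau$ with $\Phi(\tau)\ge0$. Give each node variable in turn its largest allowed value, choosing $y$ to attain $f(A(x))$ at each gate. Each node at most doubles the previous error and adds $\xi$. All values thus stay within $\sigma/256$ of their circuit values, and $x_{\mathrm{out}}\ge\tau-\sigma/128$. The instance is feasible.

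*Unsatisfiable formulas.* Suppose that an $\varepsilon$-fixed box exists. Let $\tau'\in[0,1]$ be within $\varepsilon$ of its upper bound $\tau^U$. At an affine or minimum node, $x_v^U$ is at most the node function of the arguments' upper bounds, plus $\varepsilon$.

At a gate, suppose that these upper bounds are at most $\bar x$, with $\|\bar x\|_\infty\le4$. The vector $u$ encoding the ranges of $y$ satisfies $u\le A(\bar x)+\varepsilon$ and $u_j\le f(u)+\varepsilon$. Hence

$$x_v^U\le c_0+c_1f(A(\bar x)+\varepsilon)+(c_1+1)\varepsilon\le G(\bar x)+2\xi.$$

By induction, every upper bound exceeds the circuit value at $\tau'$ by at most $3^{s+1}\xi$. The final constraint now gives

$$\tau'-\varepsilon\le\tau^U\le\tau'-\frac\sigma8+\frac\sigma{128}+\frac\sigma{16}+\varepsilon.$$

This is impossible, because $2\varepsilon\le\sigma/128$. □

The result also covers each nonlinear operator considered in [2], including the transcendental ones.

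**Corollary 5.4.** *Deciding whether $X^*$ is empty is NP-hard for linear constraints together with one constraint $y=\varphi(x)$, for each fixed $\varphi$ among $\exp$, $\log$, $\sin$, $\cos$, $\tan$ and $x^q$ with $q\in\mathbb Q\setminus\{0,1\}$. The same holds with one constraint $z=xy$ or $z=x/y$.*

*Proof.* Restrict $x$ to a compact rational interval on which $\varphi$ is smooth and $\varphi'\varphi''\neq0$. Choose a nondegenerate $x$-range in its interior, and a $y$-range that contains the image in its interior. Near this box, the two components of the propagator belonging to $y$ are $\varphi$ and $-\varphi$, evaluated at endpoints of the $x$-range. One of them satisfies (O1).

On positive ranges, the upper bounds $x^Uy^U$ and $x^U/y^L$ also satisfy (O1). In case (O1), the reduction uses semialgebraicity only to approximate the Taylor coefficients in polynomial time. This is also possible for the transcendental functions listed. □

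The proof of the corollary uses only propagation through linear rows and forward interval evaluation of the nonlinear operator. It therefore applies as well to the expression-graph form of the FBBT in [2].

We finally remark that the classification depends on how a constraint is presented to the FBBT. The relation $y=|x|$ satisfies (O2), since its upper bound on $y$ is locally $\max(x^U,-x^L)$. Writing $|x|$ as a sum of two rectifiers gives a possibly weaker limit, which Thm. 3.5 computes exactly in polynomial time.
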